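\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{Contraction and Turing's test for steady states\\ of two-species reaction-diffusion PDE's}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider $u_t=F(u)+D\Delta u$ with two species and no-flux boundary conditions. Suppose that $F$ has an equilibrium and that Turing's linear test, $\det(kD-J_F)>0$ for all $k\ge0$, is passed at every point of a convex state space. We ask whether this excludes nonconstant steady states of arbitrary amplitude. If $F$ is contracting in some weighted $L^2$ norm, it does, on every smooth bounded domain, and no relation between the weight and $D$ is needed. Without contraction it does so on intervals, under uniformity and invariance assumptions. In space dimension two or more it does not: for any unequal diffusion coefficients we construct an activator-inhibitor system with $J_F-kD$ Hurwitz at all states and for all $k\ge0$, which has a stable pattern on a suitable nonconvex domain. For weighted networks, under the same assumptions as for intervals, the test excludes patterns exactly on the graphs with no cycle of length four or more.
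\end{abstract}

\section{Introduction}

The basic models of pattern formation are two-species reaction-diffusion PDE's
\begin{equation}\label{pde}
\frac{\partial u}{\partial t}=F(u)+D\Delta u,\qquad D=\diag(d_1,d_2),
\end{equation}
with no-flux boundary conditions. Turing's test \cite{Turing} examines the Jacobian $J_F$ at an equilibrium, and so says nothing about patterns of large amplitude. Contraction theory examines $J_F$ at all states and reaches global conclusions. Aminzare \cite{A} proved that all solutions of \eqref{pde} approach each other if $\sup\mu_{2,P}(J_F)<0$ for a weight $P$ with $P^2D+DP^2>0$. Aminzare and Sontag \cite{AS} proved the same for diagonally weighted $L^p$ norms. Either hypothesis implies that Turing's test is passed at every state $z$:
\begin{equation}\label{test}
\det\bigl(kD-J_F(z)\bigr)>0\qquad\text{for all }k\ge0 .
\end{equation}
Both hypotheses ask for more than \eqref{test}, namely a single norm that suits $D$ and all the Jacobians at once. This paper studies how much of that is needed to exclude stationary patterns. There are three answers.
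\begin{enumerate}
\item If $F$ has an equilibrium and is contracting in some weighted $L^2$ norm on a convex set, then \eqref{test} can replace the condition $P^2D+DP^2>0$: there are no patterns on any smooth bounded domain (Theorem \ref{thm1}). Up to the case of equality, \eqref{test} is also necessary once constant sources are allowed (Corollary \ref{cor}).
\item On an interval no norm is needed. If \eqref{test} holds uniformly and $J_F$ is bounded, on the plane or on an invariant rectangle with an interior equilibrium, then there are no patterns with values in the interior (Theorem \ref{thm2}).
\item In higher dimensions \eqref{test} alone is not enough. For any $d_1\ne d_2$ there is a system with a stable pattern on a suitable domain, although at each state it satisfies both conditions of \cite{A}, with $P$ taken from a finite list (Theorem \ref{thm3}).
\end{enumerate}
Section \ref{net} treats networks, where the dividing line between the last two statements is the presence of a cycle of length at least four.

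The question is the spatial counterpart of the Markus--Yamabe problem. An equilibrium of a planar ODE whose Jacobian is everywhere Hurwitz is globally stable \cite{Fessler,Glutsyuk,Gutierrez}. Theorem \ref{thm3} shows that this does not extend to \eqref{pde}, even if all the matrices $J_F(z)-kD$ are Hurwitz.

Other criteria for spatial uniformity use the spectral gap of the domain \cite{CHS,Arcak,AS2}, which plays no role here. The criteria in \cite{ET,VC} concern the linearization at one equilibrium. Closer in spirit are two results for self-limiting predator-prey kinetics: the separable Lyapunov functions of Harrison \cite{Harrison} and the one-dimensional uniqueness theorem of L\'opez-G\'omez and Pardo \cite{LP}. Our theorems assume no sign structure and allow self-activation.

Theorems \ref{thm1} and \ref{thm2} concern steady states only. Whether their hypotheses, with $J_F$ Hurwitz, force time-dependent solutions to converge is not settled here.

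\section{Main Results}

We consider \eqref{pde} on a domain $\Omega$, together with
\begin{equation}\label{bc}
\partial u/\partial\mathbf n=0\quad\text{on }\partial\Omega .
\end{equation}

\begin{assumption}\label{as1}
The data of \eqref{pde}, \eqref{bc} are as follows.
\begin{itemize}
\item $\Omega\subset\R^m$ is bounded, open and connected, with smooth boundary.
\item $V\subset\R^2$ is convex, and $F$ is a $C^2$ vector field on a neighborhood of $V$.
\item $d_1,d_2>0$.
\end{itemize}
\end{assumption}

Put $W=-D^{-1}F$. A \emph{steady state} is a function $u\in C^2(\bar\Omega,V)$ that satisfies \eqref{bc} and
\begin{equation}\label{ell}
\Delta u=W(u).
\end{equation}
A \emph{pattern} is a nonconstant steady state. Equation \eqref{ell} keeps its form under affine changes of coordinates in the state plane.

\begin{definition}
A state $z$ \emph{passes Turing's test} if \eqref{test} holds. Equivalently, $J_W(z)$ has no eigenvalue in $(-\infty,0]$. In terms of the entries of $J_F(z)$, this means
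\[
\det J_F>0,\qquad d_2\,\partial_1F_1+d_1\,\partial_2F_2<2\sqrt{d_1d_2\det J_F}.
\]
\end{definition}

\begin{definition}
A \emph{weight} is a symmetric positive definite matrix $P$. It is \emph{admissible} if $P^2D+DP^2>0$. We write $\|u\|_{2,P}=\|Pu\|_{L^2(\Omega)}$. The logarithmic norm $\mu_{2,P}(J)$ is the largest eigenvalue of the symmetric part of $PJP^{-1}$. Thus $\mu_{2,P}(J)<0$ if and only if $\xi^TP^2J\xi<0$ for all $\xi\ne0$.
\end{definition}

The following is the Shorten--Narendra criterion \cite{SN} for a common quadratic Lyapunov function, applied to the pair $J$, $-D$.

\begin{lemma}\label{SN}
Let $J$ be a Hurwitz $2\times2$ matrix. There is an admissible $P$ with $\mu_{2,P}(J)<0$ if and only if neither $JD$ nor $JD^{-1}$ has a positive real eigenvalue.
\end{lemma}

The argument of \cite{A} multiplies the equation by a linear function of $u$. For a weight that is not admissible we use a nonlinear multiplier, built from the nullcline $W_1=0$. We write $z=(x,y)$, and a bar denotes evaluation at $\bar z$.

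\begin{lemma}\label{mult}
Let $K\subset\R^2$ be compact with $0\in K$, let $W\colon K\to\R^2$ be continuous with $W(0)=0$, and let $0<\theta<1$. Suppose that all distinct $z,\bar z\in K$ satisfy
\begin{align}
(x-\bar x)(W_2-\bar W_2)&>\theta\,(y-\bar y)(W_1-\bar W_1),\label{M}\\
(x-\bar x)(W_2-\bar W_2)&>(y-\bar y)(W_1-\bar W_1)\quad\text{if }(x-\bar x)(y-\bar y)\le0.\label{T}
\end{align}
Then there is a bounded nondecreasing function $g\colon\R\to\R$ such that
\[
E(z):=xW_2+\bigl(g(x)-y\bigr)W_1>0\qquad\text{for all }z\in K\setminus\{0\}.
\]
\end{lemma}

\begin{proof}
Taking $\bar z=0$ in \eqref{M} gives
\begin{equation}\label{M0}
xW_2-\theta yW_1>0\qquad(z\ne0).
\end{equation}
Define
\[
g(s)=\begin{cases}
(1-\theta)\max\{y:\ z\in K,\ 0\le x\le s,\ W_1(z)\ge0\},&s\ge0,\\
(1-\theta)\min\{y:\ z\in K,\ s\le x\le0,\ W_1(z)\le0\},&s\le0.
\end{cases}
\]
The origin competes in both formulas, and by \eqref{M0} both give $g(0)=0$. Hence $g$ is bounded and nondecreasing. The hypotheses are invariant under $(z,W)\mapsto(-z,-W)$, so it is enough to consider $z\ne0$ with $x\ge0$.

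If $W_1\ge0$, then $g(x)\ge(1-\theta)y$, and so $E\ge xW_2-\theta yW_1>0$.

Now let $W_1<0$, and let $\bar z$ attain the maximum that defines $g(x)$. Then
\[
g(x)=(1-\theta)\bar y,\qquad \bar y\ge0,\qquad 0\le\bar x\le x,\qquad \bar W_1\ge0 .
\]
Also $\bar W_2\ge0$. This is clear if $\bar z=0$, and follows from \eqref{M0} otherwise. If $y\ge\bar y$, then $g(x)\le(1-\theta)y$, and again $E\ge xW_2-\theta yW_1>0$. If $y<\bar y$, then \eqref{T} applies and gives
\[
(x-\bar x)(W_2-\bar W_2)>(y-\bar y)(W_1-\bar W_1)\ge(y-\bar y)W_1>0 .
\]
Both factors on the left are therefore positive, and they are at most $x$ and $W_2$ respectively. So $xW_2>(y-\bar y)W_1$, which yields $E>-\theta\bar yW_1\ge0$.
\end{proof}

\begin{theorem}\label{thm1}
Suppose that Assumption \ref{as1} holds, that $F(z^*)=0$ for some $z^*\in V$, and that every state in $V$ passes Turing's test. Suppose also that there is a constant matrix $Q$, not necessarily symmetric, with
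\begin{equation}\label{contr}
\xi^TQJ_F(z)\xi<0\qquad\text{for all }z\in V,\ \xi\ne0 .
\end{equation}
Then $u\equiv z^*$ is the only steady state.
\end{theorem}

\begin{proof}
Translate so that $z^*=0$. Let $u$ be a steady state and put $K=u(\bar\Omega)\cup\{0\}$. With $B=QD$, hypothesis \eqref{contr} reads
\begin{equation}\label{B}
\xi^TBJ_W(z)\xi>0 .
\end{equation}
This forces $\det(BJ_W)>0$, so $\det B>0$. We shall find a map $G$ such that
\begin{equation}\label{G}
G\cdot W>0\ \text{ on }K\setminus\{0\},\qquad \int_\Omega G(u)\cdot\Delta u\le0 .
\end{equation}
By \eqref{ell}, these two properties imply $u\equiv0$. Write $\xi\times\eta=\xi_1\eta_2-\xi_2\eta_1$. There are three cases.

\emph{Case 1: $B+B^T\ge0$.} Take $G(z)=B^Tz$, as in \cite{A}. Integrating \eqref{B} along the segment $[0,z]$ gives the first part of \eqref{G}. Green's identity gives the second.

\emph{Case 2: $B+B^T\le0$.} By \eqref{B}, a real eigenvalue of $J_W(z)$ would be negative, and this is excluded. So $\xi\times J_W(z)\xi\ne0$ for all $\xi\ne0$ and $z\in V$. By connectedness it has a fixed sign, and $z\times W(z)$ has that sign for $z\ne0$. Take $G=\pm(-y,x)$ accordingly. The integral in \eqref{G} vanishes by Green's identity.

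\emph{Case 3: $B+B^T$ is indefinite.} Use two independent null vectors of the form $\xi^TB\xi$ as a basis of the state plane. In this basis the bilinear form $\xi^TB\eta$ has zero diagonal. Its off-diagonal entries have opposite signs because $\det B>0$, and different absolute values because $B+B^T\ne0$. After ordering and scaling the basis, the form is $\xi_1\eta_2-\theta\xi_2\eta_1$ with $0<\theta<1$. In these coordinates every $A=J_W(z)$ satisfies
\begin{equation}\label{Minf}
\xi_1(A\xi)_2-\theta\xi_2(A\xi)_1>0\qquad(\xi\ne0).
\end{equation}
We claim that also
\begin{equation}\label{Tinf}
\xi\times A\xi>0\qquad(\xi\ne0,\ \xi_1\xi_2\le0).
\end{equation}
On the coordinate axes this follows from \eqref{Minf}. If it failed elsewhere, continuity would give an eigenvector, $A\xi=\lambda\xi$, with $\xi_1\xi_2<0$. Then \eqref{Minf} reads $(1-\theta)\lambda\xi_1\xi_2>0$. So $\lambda<0$, contrary to Turing's test.

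Integrating \eqref{Minf} and \eqref{Tinf} along segments of $V$ gives \eqref{M} and \eqref{T}. Take $G=(g(x)-y,\,x)$ with $g$ from Lemma \ref{mult}. Then $G\cdot W=E$, and by Green's identity
\[
\int_\Omega G(u)\cdot\Delta u=\int_\Omega g(u_1)\Delta u_1 .
\]
Interpolate $g$ linearly on an increasing sequence of finite sets whose union is dense and contains the jumps of $g$, extending by constants. The interpolants $g_n$ are Lipschitz, nondecreasing and uniformly bounded, and they converge to $g$ at every point. Since $\int g_n(u_1)\Delta u_1=-\int g_n'(u_1)|\nabla u_1|^2\le0$, dominated convergence completes \eqref{G}.
\end{proof}

\begin{corollary}\label{cor}
Let Assumption \ref{as1} hold, and let $\mu_{2,P}(J_F)<0$ on $V$ for some weight $P$, admissible or not.
\begin{enumerate}
\item If every state in $V$ passes Turing's test, then none of the kinetics $F-F(z_0)$, $z_0\in V$, has a pattern on any $\Omega$.
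\item If $\det(kD-J_F(z_0))<0$ for some interior point $z_0$ of $V$ and some $k>0$, then $F-F(z_0)$ has a pattern on some interval.
\end{enumerate}
\end{corollary}

\begin{proof}
Part 1 is Theorem \ref{thm1} with $Q=P^2$. Part 2 is the classical Turing bifurcation. On $[0,\pi]$ consider $kDu''+F(u)-F(z_0)=0$. Its linearization at $z_0$ acts on the mode $\cos j\omega$ by $J_F(z_0)-j^2kD$. At the larger root $k$ of $\det(kD-J_F(z_0))$, only the mode $j=1$ is singular. This root is simple, so the kernel is one-dimensional and the transversality condition of the Crandall--Rabinowitz theorem \cite{CR} holds. The bifurcating solutions are patterns on intervals of length $\pi/\sqrt k$.
\end{proof}

\begin{example}
Suppose that some nontrivial linear combination of $F_1$ and $F_2$ is affine. This is true of the Brusselator and of the Schnakenberg, Gray--Scott and Lengyel--Epstein models. Let $z^*\in V$ be an equilibrium and let $u$ be a pattern on any $\Omega$. \emph{Then the convex hull $K$ of $u(\bar\Omega)\cup\{z^*\}$ contains a state that fails Turing's test.}

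Indeed, otherwise $\det J_F>0$ on $K$, and there are constant invertible matrices $L,S$ with
\[
LJ_F(z)S=\begin{bmatrix}1&0\\ r_1(z)&r_2(z)\end{bmatrix},\qquad r_2>0\text{ on }K .
\]
For small $\eps>0$, the matrix $Q=-S^{-T}\diag(1,\eps)L$ satisfies \eqref{contr} on the compact set $K$. This contradicts Theorem \ref{thm1}.

For the Brusselator, $F=(a-(b+1)x+x^2y,\ bx-x^2y)$ on $(0,\infty)^2$, the conclusion is that $K$ meets the region
\[
2xy\ge b+\bigl(1+x\sqrt{d_1/d_2}\bigr)^2 .
\]
At $z^*=(a,b/a)$ this inequality is the usual linear threshold.
\end{example}

\begin{example}
Here is a contracting system to which the results of \cite{A,AS} do not apply. Let $D=\diag(1,9)$ and
\[
F(x,y)=Q^{-1}\begin{bmatrix}-y-\Phi_x\\ x-\Phi_y\end{bmatrix},\qquad Q=\begin{bmatrix}1&1\\1&2\end{bmatrix},
\]
where $\Phi$ is smooth, $\nabla\Phi(0)=0$, and the Hessian $H$ of $\Phi$ is positive definite with $H_{22}\le20$. Then \eqref{contr} holds, $\det J_F=1+\det H$, and
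\[
9\,\partial_1F_1+\partial_2F_2=-8-18H_{11}+10H_{12}-H_{22}\le-8+\tfrac7{18}H_{22}<0 .
\]
By Theorem \ref{thm1} there are no patterns. Suppose that $H$ is small at some state. There $\partial_2F_2>0$, which rules out contraction in diagonally weighted $L^p$ norms. Also $J_FD$ has trace near $8$ and determinant near $9$, hence positive eigenvalues. By Lemma \ref{SN}, no admissible weight works even at that one state.
\end{example}

Next we drop \eqref{contr} and turn to one space dimension. We denote the interior of $V$ by $V^\circ$.

\begin{assumption}\label{as2}
In addition to Assumption \ref{as1}:
\begin{itemize}
\item $V$ is a product of two closed intervals, possibly $\R^2$, and $F$ does not point outward on any side of $V$.
\item $F(z^*)=0$ for some $z^*\in V^\circ$.
\item $J_F$ is bounded on $V$, and $\inf\{\det(kD-J_F(z)):z\in V,\ k\ge0\}>0$.
\end{itemize}
\end{assumption}

For bounded $V$, the last item says just that every state passes Turing's test. In place of a norm we use a field of cones.\footnote{The cones are generated by the Yosida approximations of $W$, a tool borrowed from the theory of monotone operators \cite{Brezis}. Injectivity of the maps $I+tW$ is also a familiar theme in the Markus--Yamabe problem.}

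\begin{lemma}\label{cones}
Under Assumption \ref{as2} there are convex cones $\Gamma(z)\subset\R^2$, $z\in V^\circ$, with the following properties.
\begin{enumerate}
\item $W(z)\in\Gamma(z)$, and $\Gamma(z)\cap-\Gamma(z)=\{0\}$.
\item If $p\in\Gamma(z)$, $s\ge0$ and $z+sp\in V^\circ$, then $p\in\Gamma(z+sp)$.
\item If $p_n\in\Gamma(z_n)$, $p_n\to p$ and $z_n\to z\in V^\circ\setminus\{z^*\}$, then $p\in\Gamma(z)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The last item of Assumption \ref{as2} gives $\det(I+tJ_W)\ge c(1+t)^2$ for some $c>0$ and all $t\ge0$. Therefore
\begin{equation}\label{inv}
\|(I+tJ_W)^{-1}\|\le C/(1+t)\quad\text{on }V .
\end{equation}
Fix $z\in V^\circ$ and consider the equation
\begin{equation}\label{res}
\zeta+tW(\zeta)=z,\qquad\zeta\in V,\ t\ge0 .
\end{equation}
It has no solution on $\partial V$, because $W$ does not point inward there. By the implicit function theorem, each solution lies on a unique local branch $\zeta(t)$, and $|\zeta'|\le C|W(\zeta)|\le C'|\zeta-z^*|$. A branch can therefore neither escape to infinity at a finite $t$ nor reach $\partial V$. So it extends to all $t\ge0$. Since $\zeta(0)=z$, there is exactly one branch.

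Thus \eqref{res} has a unique solution $\zeta=R_t(z)$, which is $C^1$ in $(t,z)$. From $R_t(z^*)=z^*$ and \eqref{inv} we get
\begin{equation}\label{lim}
|R_t(z)-z^*|\le C|z-z^*|/(1+t).
\end{equation}
Put $R_\infty(z)=z^*$ and
\[
Y(t,z)=(1+t)W(R_t(z))\quad(t<\infty),\qquad Y(\infty,z)=z-z^* .
\]
For $0<t<\infty$ we have $Y=(1+1/t)(z-R_t(z))$, so $Y$ is continuous on $[0,\infty]\times V^\circ$. It vanishes only when $z=z^*$. Indeed, $W(R_t(z))=0$ implies $W(z)=0$, hence $R_s(z)=z$ for all finite $s$, and then $z=z^*$ by \eqref{lim}. Define
\[
\Gamma(z)=\{\lambda Y(t,z):\ \lambda\ge0,\ 0\le t\le\infty\}.
\]
Then $W(z)\in\Gamma(z)$ and $\Gamma(z^*)=\{0\}$. Property 3 follows from the compactness of $[0,\infty]$.

For property 2, let $p=\lambda W(\zeta)$ with $\zeta=R_t(z)$ and $t<\infty$. Then $z+sp=\zeta+(t+s\lambda)W(\zeta)$, so $\zeta=R_{t+s\lambda}(z+sp)$ and $p\in\Gamma(z+sp)$. If instead $p=\lambda(z-z^*)$, use $z+sp-z^*=(1+s\lambda)(z-z^*)$.

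Finally, let $z\ne z^*$, and suppose that $Y(t_1,z)$ and $Y(t_2,z)$ have opposite directions $q$ and $-q$. The points $\zeta_i=R_{t_i}(z)$ satisfy
\[
\zeta_1=z-r_1q,\quad \zeta_2=z+r_2q,\quad W(\zeta_1)=w_1q,\quad W(\zeta_2)=-w_2q,
\]
with $r_i,w_i\ge0$. Here $r_i=0$ only if $t_i=0$, and $w_i=0$ only if $t_i=\infty$. Since $t_1\ne t_2$, the number $t=(r_1+r_2)/(w_1+w_2)$ is finite and positive. The distinct points $\zeta_1,\zeta_2$ have the same image under $I+tW$, and this image lies on the segment $[\zeta_1,\zeta_2]\subset V^\circ$. That contradicts uniqueness in \eqref{res}.

So the directions of $Y(\cdot,z)$ form a compact connected subset of the circle with no antipodal pair. This is an arc of length less than $\pi$. Hence $\Gamma(z)$ is convex and contains no line.
\end{proof}

\begin{theorem}\label{thm2}
Suppose Assumption \ref{as2} holds. If $\Omega$ is an interval, there is no pattern with values in $V^\circ$. If $\Omega$ is a ball or a spherical shell, there is no radial pattern with values in $V^\circ$.
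\end{theorem}

\begin{proof}
In each case a steady state solves
\[
u'=r^{1-m}p,\qquad p'=r^{m-1}W(u),\qquad p(r_-)=p(r_+)=0,
\]
with $m=1$ for an interval. We claim that $p(r)\in\Gamma(u(r))$ whenever $u(r)\ne z^*$.

For an interval or a shell, start from $(u(r_-),0)$ and use the scheme
\[
p_{j+1}=p_j+h\,r_j^{m-1}W(u_j),\qquad u_{j+1}=u_j+h\,r_j^{1-m}p_{j+1},\qquad r_j=r_-+jh .
\]
This is a consistent one-step method, so it converges uniformly as $h\to0$, and its iterates stay in $V^\circ$ for small $h$. If $p_j\in\Gamma(u_j)$, then $p_{j+1}\in\Gamma(u_j)$ by convexity, and $p_{j+1}\in\Gamma(u_{j+1})$ by property 2. Property 3 now gives the claim.

For a ball, apply this to the solution $(u^\eps,p^\eps)$ with data $(u(0),0)$ at $r=\eps$. It satisfies
\[
u^\eps(r)=u(0)+\int_\eps^r\!\!\int_\eps^s(\sigma/s)^{m-1}W(u^\eps(\sigma))\,d\sigma\,ds .
\]
The function $u$ satisfies the same equation up to $O(\eps)$. So $(u^\eps,p^\eps)\to(u,p)$ by Gronwall's inequality, and property 3 again gives the claim.

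The same scheme, run backward from $r_+$, shows that $-p(r)\in\Gamma(u(r))$ whenever $u(r)\ne z^*$. By property 1, $u'=0$ on the set where $u\ne z^*$. Hence $u$ is constant.
\end{proof}

This proof starts from an end of the interval, where the flux vanishes. A closed loop has no such point, and the next lemma exploits that. Let $\mathcal G$ be the open set of $2\times2$ matrices $M$ with $M_{21}>0$ and no eigenvalue in $(-\infty,0]$.

\begin{lemma}\label{four}
There are a smooth map $W_0\colon\R^2\to\R^2$ with $W_0(0)=0$, distinct points $z_i$, and positive numbers $\rho_i$ and $\kappa_{i,i+1}=\kappa_{i+1,i}$, indexed by $i\in\mathbb Z/4$, such that:
\begin{enumerate}
\item the Jacobians of $W_0$ lie in a compact subset of $\mathcal G$;
\item near all four points $z_i$ the Jacobian equals one matrix $A$, which has nonreal eigenvalues;
\item $\rho_iW_0(z_i)=\sum_{j=i\pm1}\kappa_{ij}(z_j-z_i)$ for each $i$.
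\end{enumerate}
\end{lemma}

\begin{proof}
\emph{The four points.} Let $A$ be the counterclockwise rotation by $160^\circ$, and let $z_1,z_2,z_3$ be the vertices of an equilateral triangle centered at $0$. The vector $Az_i$ makes an angle of $20^\circ$ with the bisector at $z_i$, so it points strictly into the triangle. Obtain $z_0$ by moving the midpoint of $[z_1,z_3]$ slightly toward $0$.

For $i=1,2,3$, the vector $Az_i$ is still a positive combination of $z_{i-1}-z_i$ and $z_{i+1}-z_i$. Starting from $\kappa_{01}=1$, we can therefore choose positive $\rho_1,\kappa_{12},\rho_2,\kappa_{23},\rho_3,\kappa_{30}$ in turn so that
\[
\rho_iAz_i=\sum_{j=i\pm1}\kappa_{ij}(z_j-z_i)\qquad(i=1,2,3).
\]
It remains to modify the map $z\mapsto Az$, away from $Z=\{0,z_1,z_2,z_3\}$, so that its value at $z_0$ becomes a positive multiple of
\[
p=\kappa_{01}(z_1-z_0)+\kappa_{03}(z_3-z_0).
\]

\emph{Coordinates.} The open sector spanned by $z_1-z_0$ and $z_3-z_0$ has opening close to $180^\circ$. It contains $p$, and it contains no point of $Z-z_0$. In this sector choose a positively oriented basis whose vectors make an angle greater than $160^\circ$ and have $p$ strictly between them. We use this basis from now on. Both coordinates of $p$ are positive, and
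\[
A=\begin{bmatrix}a&-b\\ c&d\end{bmatrix},\qquad a,b,c>0,\qquad ad+bc=1 .
\]
Here $a,c>0$ because $A$ maps the first basis vector strictly between the two. Then $b>0$ because the eigenvalues are not real.

Let $(x,y)$ be the coordinates of $z-z_0$. Fix $\eta>0$ such that $\min(x,y)<-\eta$ on $Z$. Put $(h,L)^T=\sigma p-Az_0$, with $\sigma>0$ so large that $h>0$ and $L>(c/a)|by-ax|$ on $Z$.

\emph{Two corrections.} For $\gamma$ slightly smaller than $c/a$, put
\[
\delta=c-\gamma a,\qquad d'=d+\gamma b,\qquad s=\delta/d',\qquad \ell=L+\gamma(by-ax).
\]
As $\gamma\uparrow c/a$, we have $d'\to1/a$ and $s\to0^+$. With $N=2(L+1)/\eta$, define
\begin{align*}
\Psi&=\min\bigl\{\ell,\ N\bigl(\eta+\min(x,y)\bigr)_+\bigr\},\\
\Theta&=h\min\bigl\{1,\ 2s^{-2}\bigl(s^2+\min(-y,\,sx+y)\bigr)_+\bigr\}.
\end{align*}
Near $z_0$ we have $\Psi=\ell$ and $\Theta=h$. Near $Z$ we have $\Psi=0<\ell$.

We claim that, for small $s$, we have $\Psi=\ell$ within max-norm distance $s$ of the support of $\Theta$. On that set,
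\[
x\ge-3s,\qquad -sx-3s\le y\le2s .
\]
Let $X=2(L+1)/c$. Fix $\gamma$ so close to $c/a$ that $s\le1$, $\gamma a\ge c/2$, $(2\gamma b+3c)s\le1$ and $(X+3)s\le\eta/2$. If $x\ge X$, then $\ell\le0$. If $x\le X$, then $\min(x,y)\ge-\eta/2$ and $\ell\le L+1=N\eta/2$. In both cases $\Psi=\ell$, as claimed. In particular $\Theta=0$ near $Z$.

Mollify $\Psi$ and $\Theta$ with an even nonnegative kernel of small support, and keep their names. They are unchanged near $Z\cup\{z_0\}$, and still $\Psi=\ell$ near the support of $\Theta$. Set
\[
W_0(z)=Az+(\Theta,\Psi)^T .
\]
Then $W_0(z_0)=\sigma p$, so property 3 holds with $\rho_0=1/\sigma$.

\emph{The Jacobians.} The gradient of $\Psi$ lies in the convex hull of $(0,0)$, $(N,0)$, $(0,N)$ and $\gamma(-a,b)$. Hence the $(2,1)$ entry of $J_{W_0}$ is at least $\delta$ everywhere. Let $k\ge0$. Outside the support of $\Theta$,
\[
\det(kI+J_{W_0})=\det(kI+A)+b\Psi_x+(k+a)\Psi_y .
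\]
At the four vectors just listed, the added term equals $0$, $bN$, $(k+a)N$ and $\gamma bk$. So it is nonnegative. On the support of $\Theta$,
\[
\det(kI+J_{W_0})=\det(kI+A)+\gamma bk+(k+d')\Theta_x-\delta\Theta_y .
\]
Here $\nabla\Theta$ is a nonnegative combination of $(0,-1)$ and $(s,1)$. At these two vectors, $(k+d')\Theta_x-\delta\Theta_y$ equals $\delta$ and $ks$. Thus $\det(kI+J_{W_0})\ge\det(kI+A)>0$ everywhere. Since $J_{W_0}$ is bounded, property 1 holds.

Property 2 holds at $z_1,z_2,z_3$. To obtain it at $z_0$, work in a ball about $z_0$ on which $\Psi=\ell$ and $\Theta=h$. Replace $\Psi$ there by $L+\chi(|z-z_0|)(\ell-L)$, where $\chi$ is a smooth function with values in $[0,1]$ that equals $0$ near the center and $1$ near the boundary. If $\chi$ varies slowly as a function of $\log r$, then $\sup|r\chi'(r)|$ is as small as we wish. The new Jacobians are then arbitrarily close to the compact segment
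\[
A+t\gamma\begin{bmatrix}0&0\\-a&b\end{bmatrix},\qquad0\le t\le1,
\]
which lies in $\mathcal G$ by the computation above. So properties 1 and 3 persist.
\end{proof}

\begin{theorem}\label{thm3}
Let $0<d_1<d_2$. There is a smooth $F\colon\R^2\to\R^2$, satisfying Assumption \ref{as2} with $V=\R^2$, with the following properties.
\begin{enumerate}
\item There are finitely many admissible weights $P_j$ with $\sup_z\min_j\mu_{2,P_j}(J_F(z))<0$. In particular, $J_F(z)-kD$ is Hurwitz for all $z\in\R^2$ and $k\ge0$.
\item At every state, $J_F$ has the activator-inhibitor signs $\left[\begin{smallmatrix}+&-\\+&-\end{smallmatrix}\right]$.
\item For each $m\ge2$ there is a smooth bounded domain $\Omega\subset\R^m$ on which \eqref{pde}, \eqref{bc} has a pattern that is locally exponentially stable in $L^2(\Omega)$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{The kinetics.} With $W_0$ from Lemma \ref{four} and a small $\tau>0$, put
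\[
F(z)=-DS^{-1}W_0(Sz),\qquad S=\begin{bmatrix}1&-1\\0&-\tau\end{bmatrix}.
\]
Each Jacobian of $F$ has the form $J=-DS^{-1}MS$, with $M$ in a fixed compact subset of $\mathcal G$. So Assumption \ref{as2} holds, $\det J>0$, and $JD^{-1}$ has no positive eigenvalue. Uniformly on that compact set,
\[
J=\frac{M_{21}}{\tau}\begin{bmatrix}d_1&-d_1\\ d_2&-d_2\end{bmatrix}+O(1)\qquad(\tau\to0).
\]
For small $\tau$ this gives part 2, together with $\tr J<0$ and $\tr(JD)<0$. Hence $J$ and $JD$ are Hurwitz, and Lemma \ref{SN} supplies an admissible weight for each such $J$. A weight that works for $J$ works for all nearby matrices, so part 1 follows by compactness.

Rename $S^{-1}z_i$ as $z_i$. Then
\begin{equation}\label{bal}
\rho_iF(z_i)+D\sum_{j=i\pm1}\kappa_{ij}(z_j-z_i)=0 .
\end{equation}
Moreover, $J_F$ equals one matrix $J_0$ on balls of some radius $r_0$ about the $z_i$. Fix an admissible $P$ with $\mu_{2,P}(J_0)<0$, and put $Q=P^2$.

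\emph{The domain.}\footnote{The use of thin channels to imitate coupled ODE's is classical; see \cite{Matano,HV,Morita}. We give a direct proof, based on a local form of the contraction estimate of \cite{A}.}
Center four cubes $G_i$ with smoothly rounded edges, of volumes $\rho_i$, at the corners of a large square, with faces perpendicular to its sides. For each side $e=\{i,j\}$, let $l_e$ be the distance between the two facing flat faces. Join them by a round tube whose cross-section has $(m-1)$-dimensional volume $\eps\kappa_{ij}l_e$. Call its radius $r_e$. Within distance $r_e$ of each face, flare the tube monotonically, to radius at most $2r_e$, so that the resulting domain $\Omega_\eps$ is smooth. Equation \eqref{pde} on $\Omega=\sqrt\eps\,\Omega_\eps$ is equivalent to
\begin{equation}\label{scaled}
u_t=F(u)+\eps^{-1}D\Delta u\quad\text{on }\Omega_\eps .
\end{equation}

Below, $\|\cdot\|$ and $(\cdot,\cdot)$ refer to $L^2(\Omega_\eps)$, constants do not depend on $\eps$, and $o(1)$ refers to $\eps\to0$. For $w\in H^1(\Omega_\eps,\R^2)$, let $w_i$ be the mean of $w$ on $G_i$, and put
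\[
\mathcal N(w)^2=\|w\|^2+\eps^{-1}\|\nabla w\|^2 .
\]
We need two estimates.

First, $\int_{G_i}|w-w_i|^2\le C\|\nabla w\|^2$ by Poincar\'e's inequality. The same bound holds on the half-tubes adjacent to $G_i$. To see this, note that a half-tube is a union of parallel segments $[0,\lambda]$, $\lambda\le l_e$, each of which extends a fixed length $\lambda_0$ into $G_i$. On each of them, apply
\[
\int_0^\lambda|f|^2\le C\int_{-\lambda_0}^0|f|^2+C\int_{-\lambda_0}^\lambda|f'|^2
\]
to $f=w-w_i$, and integrate over the segments. Since $|w_i|\le C\|w\|$, every measurable $E\subset\Omega_\eps$ satisfies
\begin{equation}\label{small}
\int_E|w|^2\le C\,(|E|+\eps)\,\mathcal N(w)^2 .
\end{equation}

Second, let $w_{e,i}$ be the mean of $w$ over the cross-section at which the straight part of tube $e$ ends near $G_i$. For some $q>2$, the trace map is bounded from $H^1(G_i)$ to $L^q(\partial G_i)$. Compare $w_{e,i}$ with the mean over the projection of that cross-section onto $\partial G_i$. H\"older's inequality gives
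\begin{equation}\label{trace}
|w_{e,i}-w_i|\le C\bigl((r_e/\eps)^{1/2}+\eps^{-1/q}\bigr)\|\nabla w\|\le o(1)\,\mathcal N(w).
\end{equation}

Let $\bar u$ equal $z_i$ on $G_i$ and its flares, and interpolate linearly along the straight parts of the tubes. The tubes have volume $O(\eps)$, so
\begin{align*}
(w,F(\bar u))&=\sum_i\rho_i\,w_i\cdot F(z_i)+o(1)\|w\|,\\
\eps^{-1}(\nabla w,D\nabla\bar u)&=\sum_{e=\{i,j\}}\frac{\kappa_{ij}l_e}{l_e-2r_e}\,(w_{e,j}-w_{e,i})\cdot D(z_j-z_i).
\end{align*}
By \eqref{bal} and \eqref{trace}, uniformly in $w$,
\begin{equation}\label{resid}
\bigl|(w,F(\bar u))-\eps^{-1}(\nabla w,D\nabla\bar u)\bigr|\le o(1)\,\mathcal N(w).
\end{equation}

\emph{Local contraction.} Let $\mathcal B_\beta=\{u:\|u-\bar u\|_{2,P}\le\beta\}$. Take $u,v\in\mathcal B_{2\beta}\cap H^1$ and put $w=u-v$. Let $E$ consist of the tubes and of the points where $|u-\bar u|\ge r_0$ or $|v-\bar u|\ge r_0$. By Chebyshev's inequality, $|E|\le C(\eps+\beta^2)$. Outside $E$ we have $F(u)-F(v)=J_0w$. On $E$ the two sides differ by at most $C|w|$. The choice of $P$ and \eqref{small} therefore give a constant $\nu>0$ such that
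\begin{equation}\label{loc}
\bigl(w,Q(F(u)-F(v))\bigr)-\eps^{-1}(\nabla w,QD\nabla w)\le\bigl(-2\nu+C(\eps+\beta^2)\bigr)\mathcal N(w)^2\le-\nu\,\mathcal N(w)^2
\end{equation}
for small $\beta$ and $\eps$. Fix such a $\beta$, so small that $\mathcal B_\beta$ contains no constant function for any $\eps$. This is possible because the $z_i$ are distinct.

Since $F$ is globally Lipschitz, \eqref{scaled} defines a semiflow on $L^2$ for which the usual energy identity holds. Apply \eqref{loc} with $v=\bar u$, and \eqref{resid} to $Q(u-\bar u)$. As long as $u\in\mathcal B_{2\beta}$, we obtain
\[
\frac12\frac d{dt}\|u-\bar u\|_{2,P}^2\le-\nu\,\mathcal N(u-\bar u)^2+o(1)\,\mathcal N(u-\bar u).
\]
For small $\eps$, the right side is negative whenever $\|u-\bar u\|_{2,P}\ge\beta$. So $\mathcal B_\beta$ and $\mathcal B_{3\beta/2}$ are forward invariant. By \eqref{loc}, solutions in them satisfy
\[
\|u(t)-v(t)\|_{2,P}\le e^{-\nu't}\|u(0)-v(0)\|_{2,P}
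\]
for some $\nu'>0$. The time-$t$ maps are commuting strict contractions of $\mathcal B_\beta$, so they have a common fixed point. It is a nonconstant steady state, smooth by elliptic regularity, and it attracts $\mathcal B_{3\beta/2}$ exponentially.
\end{proof}

\begin{remark}
For this $F$, the ODE $\dot z=F(z)$ is globally asymptotically stable by \cite{Fessler,Glutsyuk,Gutierrez}, and there is no pattern on any interval by Theorem \ref{thm2}. By Theorem \ref{thm1}, $F$ is not contracting for any constant weight. The ratio $d_2/d_1$ may be arbitrarily close to $1$, but the construction does not cover $d_1=d_2$.
\end{remark}

\section{Diffusive interconnection of ODEs}\label{net}

We now replace $\Omega$ by a network of compartments, governed by
\begin{equation}\label{ode}
\rho_i\dot u^i=\rho_iF(u^i)+D\sum_j\kappa_{ij}(u^j-u^i).
\end{equation}

\begin{assumption}\label{as3}
The data of \eqref{ode} are as follows.
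\begin{itemize}
\item The compartments are the vertices of a finite connected graph, with volumes $\rho_i>0$.
\item The conductances $\kappa_{ij}=\kappa_{ji}$ are positive on edges and zero otherwise.
\item $F$, $V$ and $D$ are as in Assumption \ref{as1}.
\end{itemize}
\end{assumption}

A pattern is now a nonconstant solution, with all $u^i\in V$, of
\begin{equation}\label{eq}
\rho_iW(u^i)=\sum_j\kappa_{ij}(u^j-u^i).
\end{equation}

\begin{theorem}\label{thm4}
Suppose Assumption \ref{as3} holds.
\begin{enumerate}
\item If $F$ satisfies the hypotheses of Theorem \ref{thm1}, there is no pattern.
\item If $F$ satisfies Assumption \ref{as2} and the graph has no cycle of length at least four, there is no pattern with values in $V^\circ$.
\item If the graph has a cycle of length at least four and $d_1<d_2$, then the kinetics of Theorem \ref{thm3} has a locally exponentially stable pattern for suitable volumes and conductances.
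\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Part 1.} Construct $G$ as in the proof of Theorem \ref{thm1}, with $K$ consisting of $0$ and the $u^i$. In each of the three cases, $(G(z)-G(\bar z))\cdot(z-\bar z)\ge0$. Summation by parts gives
\[
\sum_i\rho_i\,G(u^i)\cdot W(u^i)=-\frac12\sum_{i,j}\kappa_{ij}\bigl(G(u^i)-G(u^j)\bigr)\cdot(u^i-u^j)\le0 .
\]
Hence every $u^i$ equals the equilibrium.

\emph{Part 2.} First let the graph be a tree, and allow some volumes to be zero. We claim that $u^j-u^i$ belongs to both $\Gamma(u^i)$ and $\Gamma(u^j)$ for every oriented edge $(i,j)$. We use induction on the size of the component of $i$ after that edge is deleted. By \eqref{eq},
\[
\kappa_{ij}(u^j-u^i)=\rho_iW(u^i)+\sum_{l\ne j}\kappa_{il}(u^i-u^l).
\]
Every term on the right lies in $\Gamma(u^i)$, by Lemma \ref{cones} and the induction hypothesis. So $u^j-u^i\in\Gamma(u^i)$, and property 2 of that lemma gives $u^j-u^i\in\Gamma(u^j)$. Applying the claim to both orientations of an edge, we get $u^j-u^i\in\Gamma(u^i)\cap-\Gamma(u^i)=\{0\}$.

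In general, if there is no cycle of length at least four, each block of the graph is an edge or a triangle. Replace each triangle $\{1,2,3\}$ by a star with a new center of volume zero. Give the edge to vertex $1$ the conductance
\[
\kappa_1=(\kappa_{12}\kappa_{13}+\kappa_{12}\kappa_{23}+\kappa_{13}\kappa_{23})/\kappa_{23},
\]
and define $\kappa_2,\kappa_3$ symmetrically. Assign to the center the value $\sum\kappa_iu^i/\sum\kappa_i\in V^\circ$. Since $\kappa_i\kappa_j/\sum\kappa_l=\kappa_{ij}$, this star-triangle transformation preserves \eqref{eq}. The new graph is a tree, so the previous case applies.

\emph{Part 3.} We first solve \eqref{eq} with some volumes and conductances equal to zero. Along the cycle place the values $z_0,z_1$ from \eqref{bal}, then any surplus vertices, then $z_2,z_3$. Keep the volumes $\rho_i$ and the conductances $\kappa_{01},\kappa_{23},\kappa_{30}$. Give the surplus vertices volume zero and distinct values near $z_1$, in order along the segment $[z_1,z_2]$. Choose the conductances on this part of the cycle so that each edge carries the flux $\kappa_{12}(z_2-z_1)$.

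Attach all remaining vertices by a forest rooted on the cycle, with unit conductances. Give each of them volume zero and the value of its root. Give the unused edges conductance zero. Now \eqref{eq} holds, and all values lie in an open set on which $J_F=J_0$.

Let $R=\diag(\rho_i)$, and let $L$ be the weighted graph Laplacian. The derivative of \eqref{eq} with respect to $u$ is $R\otimes J_W+L\otimes I$, where $J_W=-D^{-1}J_0$ has nonreal eigenvalues $\lambda,\bar\lambda$. Suppose $(\lambda R+L)\phi=0$. The imaginary and real parts of $\phi^*(\lambda R+L)\phi=0$ give $\phi^*R\phi=\phi^*L\phi=0$. The edges of positive conductance connect the graph and $R\ne0$, so $\phi=0$. Thus the derivative is invertible.

By the implicit function theorem, the pattern persists when the zero volumes and the zero conductances of edges are made small and positive. The linearization of \eqref{ode} at this pattern is $I\otimes J_0-(R^{-1}L)\otimes D$. It is similar to a direct sum of matrices $J_0-kD$ with $k\ge0$, and each of these is Hurwitz.
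\end{proof}

\begin{remark}
The networks in \cite{A} have $\rho_i=1$ for all $i$, and stable patterns occur among these too. In part 3, choose rational volumes and rescale \eqref{ode} to make them integers. Replace vertex $i$ by $\rho_i$ cells of unit volume. Join each copy of $i$ to each copy of $j$ with conductance $\kappa_{ij}/(\rho_i\rho_j)$. The copied values solve \eqref{eq}, and the stability argument is unchanged.
\end{remark}

\end{document}
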